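# The Quadratic Cost of Convex Graph Distances Is Inherent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relaxing permutations to doubly stochastic matrices turns the chemical distance into a tractable graph metric. The relaxed program has $n^2$ variables even when the graphs have $O(n)$ edges, and distributed solvers spread this cost over many processors. We show that the cost cannot be removed. Under the Orthogonal Vectors Hypothesis, no truly subquadratic algorithm approximates the distance between sparse graphs within any polynomial factor, for any $p$-norm. This holds even though equality to zero can be tested in nearly linear time. Under the same hypothesis, the $p=1$ distance, whose range is $O(n)$, cannot be approximated within additive error $n^{0.99}$ in truly subquadratic time. For exact deterministic computation we need no hypothesis: time $n^{2-o(1)}$ is necessary on a word RAM for $p=1$, and for every $p$ once nodes carry one binary feature.**

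***Index Terms*—Graph Distances, Convex Relaxation, Fine-Grained Complexity, Distributed Algorithms**

## I. Introduction

Clustering and searching collections of graphs require a distance that satisfies the triangle inequality and can be computed at scale. Bento and Ioannidis [2] obtain such distances by convex relaxation. For $n$-node graphs with adjacency matrices $A,B$, the basic example is

$$d_p=\min_{P\in\mathcal W^n}\|AP-PB\|_p,\tag{1}$$

where $\mathcal W^n$ is the set of doubly stochastic matrices and the norm is entry-wise. Node features enter through a linear term. For one binary feature, with values $\xi,\zeta\in\{0,1\}^n$ on the two graphs, the distance is

$$d_{p,\lambda}=\min_{P\in\mathcal W^n}\Big(\|AP-PB\|_p+\lambda\sum_{u,v}P(u,v)\,|\xi_u-\zeta_v|\Big).\tag{2}$$

Moharrer et al. [1] identify the $n^2$ variables as the obstacle to using these distances. They distribute the optimization through ADMM, and on large graphs they also restrict the support of $P$ to a set $\mathcal Q$. Distribution does not reduce the total work, and restriction changes the distance. This leaves a basic question open: *can the distance between sparse graphs be computed, or at least approximated, with subquadratic work?*

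There is reason to hope so. The distance $d_p$ is zero exactly when color refinement fails to distinguish the graphs [3], [4], and on sparse graphs this is decidable in $O(n\log n)$ time [5]. One might expect a noise-tolerant form of color refinement to estimate $d_p$ at a similar cost.

We answer the question in the negative. Our contributions are as follows.

- Under the Orthogonal Vectors Hypothesis (OVH), approximating $d_p$ within any polynomial factor takes time $n^{2-o(1)}$. This holds for all $p$, without features, and for graphs that differ by one edge switch. It includes the standard Frobenius relaxation of graph matching.
- Under OVH, additive error $n^{1-\eta}$ for $d_1$ also takes time $n^{2-o(1)}$, for every $\eta>0$. A first-order method matches this exponent as $\eta\to0$. It follows that no subquadratic procedure can select a support $\mathcal Q$ that always preserves the distance.
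- Unconditionally, deciding whether $d_1$, or $d_{p,\lambda}$ with $\lambda>0$, exceeds a given threshold takes deterministic time $n^{2-o(1)}$.

Sec. II discusses earlier work and Sec. III fixes notation. Sec. IV states the theorems and derives them from five lemmas, which are proved in the appendices. Sec. V treats parallel computation, and Sec. VI concludes.

## II. Related Work

**Graph Distances.** Versions of (1) with the spectral or cut norm appear in [2], [6]; see also the survey [7]. The case $p=2$ is a standard graph matching relaxation, whose recovery guarantees are studied in, e.g., [8], [9]. The unrelaxed distances are NP-hard [10]. For the relaxed ones, the zero test is P-complete [11], but this does not bound the total work. We know of no earlier superlinear lower bound for (1) against general algorithms.

**Fine-Grained Complexity.** OVH follows from the randomized Strong Exponential Time Hypothesis [12]. For edgeless graphs with high-dimensional features, the distances of [2] become earth mover's distances. These are conditionally hard to compute exactly [13], but admit subquadratic algorithms with additive error $\varepsilon n$ for fixed $\varepsilon$ [14]. That hardness comes from the features, whereas ours comes from the edges. Interactive proofs are used in [15], [16] to show hardness of approximate closest-pair problems. We use sum-check [17] with Shen's degree reduction [18], and place the computation inside the variables of (1).

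**Unconditional Lower Bounds.** Diagonalization gives polynomial lower bounds for pebble games [19], [20], high-dimensional Weisfeiler–Leman equivalence [21], and pushdown reachability on multitape machines [22]. To obtain exponent two on a RAM, we use the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov, and Ostrovsky [23] and Heath [24]. Read-once memory and online routing are their ideas. We prove the particular regular form that we need.

**Gadgets.** Our encoding of constraints by translations descends from Cai, Fürer, and Immerman [25] and from Lubiw's work on isomorphism with forbidden pairs [26]. Our amplifier uses the parity gadget of [25] with unequal multiplicities.

## III. Technical Preliminary

### A. Notation

Graphs are simple, undirected, and given by adjacency lists. An $n$-node graph is *sparse* if it has at most $2n$ edges. An *edge switch* replaces two edges $ab,cd$ by $ad,cb$. We write $X(S,T)=\sum_{u\in S,v\in T}X(u,v)$, and $X_+$ for the entry-wise positive part of $X$. Multiplicative approximations may be returned in floating point.

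### B. Computational Model

We use the word RAM with any fixed finite instruction set. Each instruction accesses $O(1)$ words and is computable in time polynomial in the word length. An algorithm must work for all word lengths above some constant multiple of $\log n$. Randomized algorithms succeed with probability at least $2/3$.

**Hypothesis (OVH).** *For no $\delta>0$ can a randomized $O(K^{2-\delta})$-time algorithm decide, given two lists of $K$ vectors in $\{0,1\}^d$ with $d=\lceil\log^2K\rceil$, whether a vector of the first list is orthogonal to a vector of the second.*

## IV. Main Results

**Theorem IV.1.** *Assume OVH. For every $\delta>0$ there is an $\eta>0$ such that, for all $p\in[1,\infty]$, no randomized $O(n^{2-\delta})$-time algorithm approximates $d_p$ within a factor $2^{n^\eta}$. This holds for sparse graphs that differ by one edge switch. It also holds if (1) uses the spectral norm or the cut norm.*

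The hard instances of Theorem IV.1 have very small distances. The next theorem shows that coarse estimates of large distances are also hard. For scale, sparse graphs have $d_1\le8n$. If their degrees are at most $\Delta$, the uniform matrix $P$ gives $\|AP-PB\|_p\le\Delta n^{2/p-1}$.

**Theorem IV.2.** *Assume OVH, and fix $\delta,\eta,\lambda>0$ and $p\in[1,\infty]$. On sparse graphs of maximum degree at most $n^\eta$, no randomized $O(n^{2-\delta})$-time algorithm approximates $d_1$ within additive error $n^{1-\eta}$. The same holds for $d_{p,\lambda}$ with additive error $n^{2/p-1-\eta}$.*

**Theorem IV.3.** *Fix $\delta,\eta,\lambda>0$ and $p\in[1,\infty]$. No deterministic $O(n^{2-\delta})$-time algorithm decides whether $d_1\le\theta$, given an integer $\theta$ and two sparse graphs of maximum degree at most $n^\eta$. The same holds for deciding whether $d_{p,\lambda}\le\lambda\theta$.*

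In all three proofs, graphs with about $N$ nodes force $P$ to carry out a computation of size about $N^2$. We first describe the form this computation takes.

### A. Grid Systems

Fix a set $\Omega$ of size $N$ and a modulus $q\ge2$. A *grid system* consists of tables and checks. A *table* is an unknown function $f:\Omega^2\to\mathbb Z_q$. A *check* $c$ of arity $r\ge1$ has:

- $r$ *ports* $(f_j,\sigma_j,\tau_j)$, where $f_j$ is a table and $\sigma_j,\tau_j$ are permutations of $\Omega$;
- a set $S\subseteq\Omega$, and a list $\Lambda(y)\subseteq\mathbb Z_q^r$ for each $y\in\Omega$.

The check requires that

$$\big(f_j(\sigma_jx,\tau_jy)\big)_{j=1}^r\in\Lambda(y)\qquad\text{for all }x\in S,\ y\in\Omega.$$

The system is *satisfiable* if some choice of tables passes all checks.

**Core graphs.** We define graphs $G_0,H_0$ on a common node set, with adjacency matrices $A_0,B_0$. There is one *class* of nodes for each table, each port, and each check:

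$$(f,x,a),\qquad(c,j,x,a),\qquad(c,x,\mathbf a),$$

where $x\in\Omega$, $a\in\mathbb Z_q$, and $\mathbf a\in\mathbb Z_q^r$. In both graphs, $(c,j,x,a)$ is adjacent to all $(c,x,\mathbf a)$ with $a_j=a$. It is also adjacent to $(f_j,\sigma_jx,a)$ in $G_0$, and to $(f_j,\tau_jx,a)$ in $H_0$.

Write the number of nodes as $Ns$, and call $s$ the *width*. There are at most $s$ classes. All nodes of a class have the same degree in both graphs, and this degree is at most $s$. The sets and lists of the checks are recorded by *marked* nodes:

$$M=\{(c,x,\mathbf 0):x\in S_c\},\qquad M'=\{(c,y,\mathbf b):\mathbf b\in\Lambda_c(y)\}.$$

**Defect.** A *block matrix* is a nonnegative matrix $X$ with $X(u,v)=0$ whenever $u,v$ lie in different classes. For each class $i$, put

$$\mu_i(x,y,b)=X\big((i,x,0),(i,y,b)\big).$$

We view $\mu_i$ as a measure, of total mass $|\mu_i|$. The *defect* of $X$ is

$$\operatorname{def}(X)=\|A_0X-XB_0\|_1+X(M,\overline{M'}).$$

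For $\gamma\in(0,1]$, the system is *$\gamma$-refuted* if some table $f_0$ satisfies

$$\operatorname{def}(X)\ge\gamma|\mu_{f_0}|\qquad\text{for every block matrix }X.\tag{3}$$

For a given check, call $(x,y,\mathbf b)$ *admissible* if $x\notin S$ or $\mathbf b\in\Lambda(y)$.

**Lemma IV.4.** *(a) A satisfiable system has a doubly stochastic block matrix of defect zero.*

*(b) Fix a check, sets $E_1,\dots,E_r\subseteq\Omega^2\times\mathbb Z_q$, and weights $\beta_2,\dots,\beta_r\in[0,1]$. Let $\chi_j(x,y,\mathbf b)$ be the indicator of $(\sigma_jx,\tau_jy,b_j)\in E_j$. If $\chi_1\le\sum_{j\ge2}\beta_j\chi_j$ on admissible triples, then every block matrix satisfies*

$$\mu_{f_1}(E_1)\le\sum_{j\ge2}\beta_j\,\mu_{f_j}(E_j)+\operatorname{def}(X).$$

The proof is in Appendix A.

### B. Computing with Grid Systems

A single orthogonal pair affects one of $K^2$ inner products. The next lemma spreads its effect over almost the whole grid.

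**Lemma IV.5.** *A randomized $K^{1+o(1)}$-time algorithm turns an Orthogonal Vectors instance into a grid system with $N=K^{1+o(1)}$ and $s=K^{o(1)}$. If there is no orthogonal pair, the system is satisfiable. Otherwise, with probability $1-o(1)$, it is $\gamma$-refuted for an explicit $\gamma=K^{-o(1)}$.*

If $\gamma$ may be arbitrarily small, grid systems can simulate any computation.

**Lemma IV.6.** *Consider a deterministic RAM program, an input, a word length $b$, and an integer $\ell$. Let* poly *denote a polynomial in $b$, $\ell$, and the lengths of the program and input. In deterministic time $2^{\ell/2}\mathrm{poly}$ one can build a grid system with $2^{\ell/2}\le N\le2^{\ell/2}\mathrm{poly}$ and $s\le\mathrm{poly}$. If the program accepts within $2^\ell$ steps, the system is $\gamma$-refuted for some $\gamma>0$. Otherwise it is satisfiable.*

The proofs are in Appendices B and C.

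### C. From Grid Systems to Distances

The first conversion gives an additive gap.

**Lemma IV.7.** *From a grid system one can build an integer $\theta$ and two sparse graphs, with $N\le n=O(Ns^2)$ nodes and maximum degree at most $5s$, such that:*

- *if the system is satisfiable, then $d_1=\theta$;*
- *if it is $\gamma$-refuted, then $d_1\ge\theta+\gamma N/(30s^2)$.*

*One can also build an integer $\theta$ and such graphs with binary features, for which the two conclusions read*

$$d_{p,\lambda}=\lambda\theta\qquad\text{and}\qquad d_{p,\lambda}\ge\lambda\theta+\min(n^{2/p-2},2\lambda)\frac{\gamma N}{40s^2}.$$

The second conversion gives a multiplicative gap. It chains $L$ stages, each containing both core graphs. A stage can exchange a fraction $4t$ of its two halves if its predecessor exchanges a fraction $t$. For a refuted system the factor is smaller than four, and this loss compounds along the chain.

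**Lemma IV.8.** *There is an absolute constant $C$ with the following property. From a grid system and an integer $L\ge1$ one can build two sparse graphs on $n=O(Ns^2L^2)$ nodes, differing by one edge switch, such that:*

- *if the system is satisfiable, then $d_1\le2n\,4^{-L}$;*
- *if it is $\gamma$-refuted, then $d_1\ge n^{-C}\,4^{-L}\big(1+\frac{\gamma}{2s}\big)^L$.*

Both constructions take time nearly linear in the stated size bounds. The proofs are in Appendices D and E.

### D. Proofs of the Theorems

We may assume $\delta<1$. The error probability of an approximation algorithm can be reduced by taking a median of independent runs.

*Proof of Theorem IV.1.* Apply Lemma IV.5, and then Lemma IV.8 with $L=\lceil K^{\delta/8}\rceil$. This gives $n\le K^{1+\delta/4+o(1)}$. Each norm in the theorem lies between $n^{-2}\|\cdot\|_1$ and $\|\cdot\|_1$. The explicit bounds for the two cases therefore differ by a factor of at least

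$$n^{-O(1)}\Big(1+\frac\gamma{2s}\Big)^L\ge2^{K^{\delta/8-o(1)}}.$$

For $\eta=\delta/16$ and large $K$, this exceeds $2^{2n^\eta}$, so a $2^{n^\eta}$-approximation separates the cases. The total time is at most $K^{2-\delta/2+o(1)}$, contradicting OVH. □

*Proof of Theorem IV.2.* Lemmas IV.5 and IV.7 give $n=K^{1+o(1)}$ and maximum degree $n^{o(1)}$. The gap is $n^{1-o(1)}$ for $d_1$ and $n^{2/p-1-o(1)}$ for $d_{p,\lambda}$. For large $K$, each gap exceeds twice the permitted error. The algorithm would thus solve Orthogonal Vectors in time $K^{2-\delta+o(1)}$. □

*Proof of Theorem IV.3.* Suppose such an algorithm exists. Let $C_0$ be a large constant, and define a program $\Pi$ as follows. On input $(\Pi',\ell)$, it applies Lemmas IV.6 and IV.7 to the run of $\Pi'$ on $(\Pi',\ell)$, with word length $C_0\ell$ and time bound $2^\ell$. It then calls the assumed algorithm and accepts if and only if the distance is at most the threshold.

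Run $\Pi$ on $(\Pi,\ell)$ with word length $C_0\ell$. For large $\ell$, the graphs satisfy the degree bound, and the run ends within $2^{(1-\delta/2)\ell}\mathrm{poly}(\ell)<2^\ell$ steps. By the two lemmas, it accepts if and only if it does not accept. □

## V. Parallel Complexity

A sequential machine can simulate a parallel one with at most logarithmic overhead per operation. Theorems IV.1–IV.3 therefore bound the total work of a distributed solver, however its data are partitioned. A standard first-order argument shows that the exponent in Theorem IV.2 is correct.

**Proposition V.1.** *For graphs of maximum degree $\Delta\ge1$ and $\varepsilon\in(0,1]$, one can approximate $d_1$ within $\varepsilon n$ in $O(\Delta^2\varepsilon^{-2}\log n)$ rounds. Each round consists of $O(1)$ map and reduce operations, with $O(\Delta n^2)$ arithmetic operations in total.*

*Proof.* For nonnegative $X$ with total mass $n$, put

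$$r(X)=\|X\mathbf 1-\mathbf 1\|_1+\|X^\top\mathbf 1-\mathbf 1\|_1,\qquad\Phi(X)=\|AX-XB\|_1+4\Delta\,r(X).$$

By [27, Lemma 7], some $P\in\mathcal W^n$ has $\|P-X\|_1\le2r(X)$. The first term of $\Phi$ is $2\Delta$-Lipschitz in $\|\cdot\|_1$, so $\min\Phi=d_1$. The function $\Phi$ is $10\Delta$-Lipschitz. Hence $k$ steps of entropic mirror descent minimize it within $O(\Delta n\sqrt{\log n/k})$ [28]. A step needs only products with $A$ and $B$, sums, and entry-wise updates. □

For $\Delta\le n^\eta$ and $\varepsilon=n^{-\eta}$, the work is $n^{2+5\eta+o(1)}$.

**Corollary V.2.** *Assume OVH and fix $\delta,\eta>0$. No $O(n^{2-\delta})$-time algorithm can output, for every pair of sparse graphs, a list $\mathcal Q$ of node pairs that supports a matrix $P\in\mathcal W^n$ with $\|AP-PB\|_1\le d_1+n^{1-\eta}$.*

*Proof.* The minimum of $\Phi$ over matrices supported on $\mathcal Q$ would lie in $[d_1,d_1+n^{1-\eta}]$. Fix $0<\eta'<\min(\eta,\delta/10)$, and consider graphs of degree at most $n^{\eta'}$. Mirror descent on $\mathcal Q$, with $\varepsilon=n^{-\eta'}/2$, takes time $|\mathcal Q|\,n^{5\eta'+o(1)}$. Since $|\mathcal Q|=O(n^{2-\delta})$, this contradicts Theorem IV.2 with parameter $\eta'$. □

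## VI. Conclusions

The quadratic cost met in [1] is a property of the distances themselves. Under OVH, no algorithm avoids it in the worst case, even with a very large approximation factor.

Our bounds are asymptotic and do not exclude fast algorithms for special graph classes. The unconditional bound covers exact deterministic computation, and does not cover $p>1$ without features. It also remains open whether $d_1$ can be approximated within $\varepsilon n$, for a fixed $\varepsilon$, in truly subquadratic time.

## Appendix A: Proof of Lemma IV.4

(a) Given a solution, set $z_f=f$, $z_{c,j}(x,y)=f_j(\sigma_jx,\tau_jy)$, and $z_c=(z_{c,j})_j$. For each class $i$, define

$$X\big((i,x,a),(i,y,b)\big)=\tfrac1N\,\mathbb 1[\,b-a=z_i(x,y)\,].$$

This matrix is doubly stochastic. The edges between a port and its table form perfect matchings, under which the two blocks of $X$ coincide. So $A_0X=XB_0$ on these pairs of classes.

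At the entry $\big((c,x,\mathbf a),(c,j,y,b)\big)$, both $A_0X$ and $XB_0$ equal $\frac1N\mathbb 1[b-a_j=z_{c,j}(x,y)]$. Entries with a port row and a check column are handled symmetrically, and all remaining entries vanish. Finally, $X(M,\overline{M'})=0$ because the solution passes all checks.

(b) The entries of $A_0X-XB_0$ at $\big((c,x,\mathbf 0),(c,j,y,b)\big)$ and at $\big((c,j,x,0),(f_j,\tau_jy,b)\big)$ are, respectively,

$$\mu_{c,j}(x,y,b)-\sum_{\mathbf b:\,b_j=b}\mu_c(x,y,\mathbf b),\qquad\mu_{f_j}(\sigma_jx,\tau_jy,b)-\mu_{c,j}(x,y,b).$$

Let $\epsilon_j$ be the sum of their absolute values over $x,y,b$. Then $|\int\chi_j\,d\mu_c-\mu_{f_j}(E_j)|\le\epsilon_j$. Different ports use different entries, so $\sum_j\epsilon_j\le\|A_0X-XB_0\|_1$. The inadmissible triples have $\mu_c$-mass at most $X(M,\overline{M'})$. Integrating the assumed inequality against $\mu_c$ gives the claim. □

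## Appendix B: Proof of Lemma IV.5

**Arithmetization.** Let $K$ be large. Put $h=\lceil\sqrt{\log K}\rceil$ and $m=\lceil\log_hK\rceil$, and choose a prime $q=\Theta(h\log\log K)$. Let $\Omega=\mathbb Z_q^m$ and $I=\{0,\dots,h-1\}$. Since $m=O(\log K/\log\log K)$,

$$K\le N=h^m(q/h)^m\le K^{1+o(1)}.$$

Index both lists by $I^m$, repeating vectors if necessary. Write $a_k(x)$ and $b_k(y)$, for $1\le k\le d$, for the coordinates of the vectors. Choose all $a_0(x),b_0(y)\in\mathbb Z_q$ independently and uniformly, and let

$$F=\sum_{x,y\in I^m}a_0(x)b_0(y)\prod_{k=1}^d\big(1-a_k(x)b_k(y)\big).$$

If there is no orthogonal pair, then $F=0$. Otherwise $F$ is a nonzero bilinear form in the random weights, so $F\ne0$ with probability at least $1-2/q$.

Extend each $a_k,b_k$, for $0\le k\le d$, to a polynomial on $\Omega$ of degree less than $h$ in each variable. Interpolating one variable at a time computes all their values in time $K^{1+o(1)}$.

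**Three kinds of tables.** Each table $f$ has an intended value $f^*$. The reduction computes it only for the input tables below. Fix a block matrix $X$, and define

$$\epsilon=\operatorname{def}(X),\qquad e(f)=\mu_f\{(x,y,b):b\ne f^*(x,y)\}.$$

Write $z=(x,y)\in\mathbb Z_q^{2m}$. Each error bound below follows from Lemma IV.4(b).

1. *Input tables* hold the $a_k$, the $b_k$, and the coordinates $z_i$. A function of $y$ is imposed by one unary check, with $S=\Omega$ and $\Lambda(y)=\{f^*(y)\}$. A function of $x$ is imposed by $q$ unary checks, with $S=\{x:f^*(x)=a\}$ and $\Lambda=\{a\}$ for $a\in\mathbb Z_q$. Thus $e(f)\le q\epsilon$.

2. *Pointwise tables* have $f^*=g_1^*g_2^*$ or $f^*=1-g_1^*g_2^*$. One ternary check imposes this relation, and $e(f)\le e(g_1)+e(g_2)+\epsilon$.

3. *Line tables* start from a table $g$ whose intended value has degree less than $2h$ in $z_i$. They have
$$f^*(z)=\sum_{u\in I}\phi_u(z_i)\,g^*\big(z+(u-z_i)\mathbf e_i\big).$$
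For a *reduction*, the $\phi_u$ are the Lagrange polynomials of $I$. For a *summation*, $\phi_u\equiv1$. Neither operation raises the degree in another variable, and a reduction preserves the values on $I^{2m}$.

A line table is imposed by one check of arity $q+2$, with $S=\Omega$. The check reads a value $b$ of $f(z)$, a value $b'$ of the table $z_i$, and values $b_t$ of $g(z+t\mathbf e_i)$ for all $t\in\mathbb Z_q$. It requires that $t\mapsto b_t$ be a polynomial of degree less than $2h$, and that $b=\sum_u\phi_u(b')\,b_{u-b'}$.

Suppose an admissible tuple has the wrong $b$. Then either $b'$ is wrong, or $(b_t)_t$ is the wrong polynomial and so has at least $q-2h$ wrong entries. Hence

$$e(f)\le\frac q{q-2h}\,e(g)+(q+1)\epsilon.\tag{4}$$

**The computation.** Form the $d+1$ tables $a_0b_0$ and $1-a_kb_k$. Each has degree less than $h$ in every variable. Multiply them along a binary tree of depth $D=\lceil\log_2(d+1)\rceil$, and follow each product by reductions in all $2m$ variables. Then apply summations in all $2m$ variables. The last table $f_0$ has $f_0^*\equiv F$. Add a unary check requiring $f_0\equiv0$.

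The width is $\mathrm{polylog}(K)\,q^{q+2}=K^{o(1)}$. If $F=0$, the intended values form a solution.

Now suppose $F\ne0$. A dependency chain contains at most $D+1$ pointwise tables and $2m(D+1)$ line tables. The error bounds give

$$e(f_0)\le O(qmD)\,2^{D+1}\Big(1-\frac{2h}q\Big)^{-2m(D+1)}\epsilon.$$

Since $Dh/q=O(1)$, the coefficient is $\mathrm{polylog}(K)\,e^{O(m)}=K^{o(1)}$. The mass of $\mu_{f_0}$ on the value $0$ is at most $e(f_0)$. Its mass on other values is at most $\epsilon$, by the last check. Thus $|\mu_{f_0}|\le K^{o(1)}\epsilon$, which is (3). □

## Appendix C: Proof of Lemma IV.6

### A. Reading Each State Once

We first express the run as a sequence of states $Q_0,\dots,Q_{T-1}$ of poly bits each. Here $T=2^{w-1}$, the number $w$ is even, and $2^\ell\le T\le2^\ell\,\mathrm{poly}$. Put $Q_a=0$ for $T\le a<2T$. For $t\le T-2$, the states will satisfy

$$a_t=\operatorname{addr}(t,Q_t)\in\{0,\dots,t\}\cup\{T+t\},\qquad Q_{t+1}=\operatorname{next}(t,Q_t,Q_{a_t}).$$

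Both functions have circuits constructible in time poly, and the addresses $a_t$ are pairwise distinct.

To achieve this, store the memory in a binary trie of depth $b$, with null pointers for untouched subtrees. Each state has a field for one trie node. A pointer is the index of the state that holds the node.

A memory access reads the nodes on one root-to-leaf path into the current state. It then emits updated copies in fresh states, from the leaf upward. Pointers to the old copies are discarded, so no state is read twice. A step that needs no read uses the address $T+t$. The sequence first loads the input, then simulates at most $2^\ell$ instructions, and then idles. One bit of the state records acceptance.

### B. Routing the Reads

Consider *sites* $z\in\{0,\dots,2^w-1\}$. Each has poly many registers, initially empty. All sites follow the same poly many *rules*. A rule specifies at most two source registers, a target register, a mask $\kappa$, and a circuit of size poly. Once the sources at $z$ are filled, the circuit receives $z$ and their contents. It decides whether to write, and what to write, in the target register at $z\oplus\kappa$. Moves from $z$ to $z+1$ are available through the masks $2^g-1$.

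Site $t$ has a state register for $Q_t$. Rules without sources fill it for $t=0$ and $t\ge T$. For $t\le T-2$, a filled state register issues the request $(t,Q_t,a_t)$.

For $0\le j\le w$, a *level-$j$ bucket* is the set of sites with given top $j$ bits. Let $z_j(t)$ be the first site of the bucket containing $a_t$, plus the number of $t'<t$ with $a_{t'}$ in that bucket. The addresses are distinct, so $z_j(t)$ lies in the bucket. The map $z_j$ is injective, with $z_0(t)=t$ and $z_w(t)=a_t$. Request $t$ will occupy a level-$j$ register at site $z_j(t)$.

To compute $z_{j+1}(t)$, each site keeps a level-$j$ counter. It records how many earlier requests in the bucket are bound for each half of the bucket. The counter is $(0,0)$ at the first site of a bucket. At any other site, it is computed from the counter and request at the preceding site. A request and its counter determine $z_{j+1}(t)$, which is appended to the request.

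The request then moves from $z_j(t)$ to $z_{j+1}(t)$ by correcting bits, least significant first. After $g$ steps, it uses a register indexed by $j$, by $g$, and by the half of the bucket for which it is bound.

Suppose requests $t'<t$ used the same such register at the same site. They would be bound for the same level-$(j+1)$ bucket, and $z_j(t),z_j(t')$ would agree outside their lowest $g$ bits. Hence

$$0<z_{j+1}(t)-z_{j+1}(t')\le z_j(t)-z_j(t')<2^g.$$

But $z_{j+1}(t)$ and $z_{j+1}(t')$ would also agree in their lowest $g$ bits. This is impossible, so there are no collisions.

At site $a_t$, the request and the state register determine $Q_{t+1}$. This answer retraces the recorded route through a second set of registers. From site $t$, it is written to the state register of site $t+1$.

Rules applied to the contents just described produce only such contents. Request $t$ depends only on states up to $Q_t$, on the zero states, and on earlier requests. By induction on $t$, all state registers are filled correctly.

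### C. The Grid System

Take $q=2$ and $\Omega=\{0,1\}^{w/2}$, and identify sites with pairs $z=(x,y)$. Use circuits of fan-in two. Add redundant gates so that each decision to write depends syntactically on every input.

For each register bit or gate $g$, and each $c\in\{0,1\}$, introduce a table $[g,c]$. Its value $1$ at $z$ means that $g$ has been evaluated to $c$ there. Add the following checks.

- For each row of each gate's truth table: $[g_1,c_1](z)\wedge[g_2,c_2](z)\Rightarrow[g,c](z)$.
- For each output bit of each rule: $[\mathrm{write},1](z)\wedge[\mathrm{output},c](z)\Rightarrow[\mathrm{target},c](z\oplus\kappa)$.
- Unary checks asserting the values of constants and of the bits of $z$. Bits of $x$ use the set $S$, and bits of $y$ use the lists $\Lambda(y)$.

Each mask acts on $x$ and $y$ separately, so these are valid checks. Add a table $f_0$ and implications setting $f_0(z)=1$ when the state at $z$ is accepting. Add $f_0(z)\Rightarrow f_0(z\oplus2^i)$ for all $i<w$. Finally, require $f_0\equiv0$.

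The register values derivable from the implications are exactly those of the routing network. If the run does not accept, setting precisely the derivable entries to $1$ gives a solution.

If the run accepts, every entry of $f_0$ is derivable. Apply Lemma IV.4(b) along a derivation, with singleton sets of the form $\{(z,0)\}$. This gives $\mu_{f_0}(z,0)\le C'\operatorname{def}(X)$ for all $z$, where $C'$ depends only on the system. The last check gives $\sum_z\mu_{f_0}(z,1)\le\operatorname{def}(X)$. So (3) holds with $\gamma=1/(C'N^2+1)$. □

## Appendix D: Proof of Lemma IV.7

### A. Enforcing Classes by Degrees

Let $\hat A,\hat B$ be adjacency matrices on a node set $V$ with $k$ classes. Suppose all nodes of class $i$ have degree $\delta_i$ in both graphs. Greedily choose distinct integers $D_i\in[2\delta_i+3,\,2\delta_i+2+k]$, and put $\Delta=\max_iD_i$.

To *pad* the graphs, attach leaves $u^1,u^2,\dots$ to each node $u$ of class $i$ until its degree is $D_i$. To *flag* a node $u$, also join $u^1$ to $u^2$. Each node $u$ receives more leaves than it had neighbors, so the resulting graphs are sparse. They have $n=O(\|\hat A\|_1+k|V|)$ nodes. Call their adjacency matrices $A,B$.

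A doubly stochastic block matrix $X$ *extends* to $P\in\mathcal W^n$ by setting $P(u^j,v^j)=X(u,v)$. If $\hat AX=X\hat B$ and there are no flags, then $AP=PB$.

**Lemma D.1.** *Let $P\in\mathcal W^n$, $R=AP-PB$, and $\nu=\|R_+\|_1$. Let $Y$ be the restriction of $P$ to same-class pairs in $V\times V$. Then, with or without flags:*

*(i) the remaining entries of $P$ in rows or columns of $V$ sum to at most $2k\nu$;*

*(ii) $\|\hat AY-Y\hat B\|_1\le6k\Delta\nu$.*

*Moreover, (iii) if the flagged sets of the two graphs are $M$ and $M'$, then $Y(M,\overline{M'})\le4\Delta\nu$.*

*Proof.* Let $S$ be the set of nodes of degree at least $D_i$. Both this set and the degrees on it are the same in the two graphs. Double stochasticity gives $P(S,\bar S)=P(\bar S,S)$, and

$$\mathbf 1_S^\top R\mathbf 1=\sum_{u\notin S,\,v\in S}P(u,v)\deg_B(v)-\sum_{u\in S,\,v\notin S}P(u,v)\deg_B(v)\ge P(S,\bar S).\tag{5}$$

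Hence $P(S,\bar S)\le\nu$. Regard the leaves as one more class. Any two classes are separated by one of the $k$ sets $S$, which proves (i).

By (5) with $S=V$, the entries of $R$ in the rows of $V$ have a nonnegative sum. Their absolute values therefore sum to at most $2\nu$. Deleting the entries in (i) changes $R$ by at most $2\Delta\cdot2k\nu$ in $\|\cdot\|_1$. It also turns the $V\times V$ block of $R$ into $\hat AY-Y\hat B$. This proves (ii).

For (iii), let $V_1$ be the set of degree-one nodes of the second graph. For $u\in M$, let $\nu_u$ be the sum of row $u^1$ of $R_+$. That row of $R$ sums to $\sum_vP(u^1,v)(2-\deg_B(v))$, so

$$P(u^1,V_1)\le\nu_u+\Delta P(u^1,V).$$

Also $P(u,v)\le(AP)(u^1,v)\le(PB)(u^1,v)+R_+(u^1,v)$. Summing over $v\in V\setminus M'$ gives

$$P(u,V\setminus M')\le P(u^1,V_1)+\Delta P(u^1,V)+\nu_u.$$

Combine these bounds, sum over $u\in M$, and use $P(\bar V,V)\le\nu$. The result is at most $2\nu+2\Delta\nu\le4\Delta\nu$. □

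### B. The Two Constructions

Pad the core graphs, so that $k\le s$ and $\Delta\le5s$. Suppose the system is $\gamma$-refuted, and let $P\in\mathcal W^n$. By Lemma D.1(i), the matrix $Y$ has $|\mu_{f_0}|\ge N-2k\nu$. Then (3) and Lemma D.1(ii) give

$$\gamma N\le8k\Delta\nu+Y(M,\overline{M'}).\tag{6}$$

**Without features.** Flag $M$ in the first graph and $M'$ in the second. Put $\theta=2(|M'|-|M|)$. Every $P\in\mathcal W^n$ has $\mathbf 1^\top R\mathbf 1=-\theta$, and hence $\|R\|_1=\theta+2\nu$.

If the system is satisfiable, extend the matrix $X$ of Lemma IV.4(a). The only entries of $R$ that can be nonzero are

$$R(u^1,v^2)=R(u^2,v^1)=X(u,v)\big(\mathbb 1[u\in M]-\mathbb 1[v\in M']\big)\le0.$$

Thus $d_1=\theta$. If the system is $\gamma$-refuted, then (6) and Lemma D.1(iii) give $\gamma N\le12k\Delta\nu\le60s^2\nu$. This is the claimed bound.

**With features.** Use no flags. Let $\xi,\zeta$ be the indicators of $M,M'$, and put $\theta=|M'|-|M|$. The objective in (2) equals

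$$\lambda\theta+\|R\|_p+2\lambda P(M,\overline{M'}).$$

If the system is satisfiable, the extension of $X$ makes the last two terms zero. If it is $\gamma$-refuted, then (6) gives $\nu+P(M,\overline{M'})\ge\gamma N/(40s^2)$. The claim follows from $\|R\|_p\ge n^{2/p-2}\nu$. □

## Appendix E: Proof of Lemma IV.8

### A. Construction

For $1\le l\le L+1$, layer $l$ consists of four *hubs* $h^l_{j,c}$, where $j\in\{1,2\}$ and $c\in\{0,1\}$. To *attach a node to layer $l$ with label $c_1c_2$* is to join it to $h^l_{1,c_1}$ and $h^l_{2,c_2}$. Labels $00,11$ are *even*, and labels $01,10$ are *odd*.

For $1\le l\le L$, stage $l$ contains a *left* copy of $G_0$ and a *right* copy of $H_0$. Attach all left nodes to layer $l+1$ with label $00$, and all right nodes with label $11$. For each of these core nodes, put

$$\omega_u=\begin{cases}4&u\text{ is a left node in }M,\\1&u\text{ is a right node outside }M',\\2&\text{otherwise.}\end{cases}$$

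Give $u$ twelve new neighbors, its *tags*, attached to layer $l$. Each odd label is used $\omega_u$ times, and each even label $6-\omega_u$ times.

Finally, attach two *terminals* to layer $L+1$. Their labels are $00,11$ in the first graph and $01,10$ in the second. This edge switch is the only difference between the graphs.

The classes are as follows.

- In each stage, the left and right copies of a core class together form a class.
- In each stage, all tags form a class.
- For $l\ge2$, each pair $\{h^l_{j,0},h^l_{j,1}\}$ is a class.
- Each hub of layer 1 is a class by itself, and the terminals form a class.

Each hub of layer $l\le L$ is adjacent to exactly six tags of every core node in stage $l$. Degrees are therefore constant on classes. Pad both graphs as in Appendix D, without flags. Before padding there are $O(LNs)$ nodes, $O(LNs^2)$ edges, and $O(Ls)$ classes. Hence $n=O(Ns^2L^2)$.

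### B. The Satisfiable Case

Let $X$ be as in Lemma IV.4(a), and put $t_l=\frac12\,4^{\,l-L-1}$. We build a symmetric doubly stochastic matrix $Y$ with $\hat AY=Y\hat B$ on the unpadded graphs.

On each pair $\{h^l_{j,0},h^l_{j,1}\}$, including $l=1$, let $Y$ have off-diagonal entries $t_l$ and diagonal entries $1-t_l$. On the terminals, let all entries be $\frac12$. On the core nodes of stage $l$, writing $t=t_{l+1}$, use

$$Z=\begin{pmatrix}(1-t)I&tX\\tX^\top&(1-t)I\end{pmatrix}.$$

It remains to define $Y$ on the tags of this stage. If $X(u,v)>0$, then $(\omega_u,\omega_v)$ is $(4,2)$, $(2,2)$, or $(2,1)$. Define a $12\times12$ matrix $W_{uv}$ from the tags of $u$ to those of $v$:

- An odd tag gives weight $1/\omega_u$ to each tag with the same label. It spreads the remaining $1-\omega_v/\omega_u$ uniformly over the even tags.
- An even tag spreads weight $1$ uniformly over the tags with the same label.

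Each odd column sums to $1$. Each even column sums to

$$\frac{6-\omega_u}{6-\omega_v}+\frac{\omega_u-\omega_v}{6-\omega_v}=1.$$

The weight that changes parity is $1-\omega_v/\omega_u$ in an odd row, and $(\omega_u-\omega_v)/(6-\omega_v)$ in an even column. Both are at most $\frac12$, and all other weight preserves labels. So in every row and column the two label bits change with equal weight, at most $\frac14$.

Place $tX(u,v)W_{uv}$ on the tags of $(u,v)$, and its transpose on the tags of $(v,u)$. A tag $\alpha$ now changes each bit with some weight $\phi(\alpha)\le t/4=t_l$. This weight depends only on the owner and parity of $\alpha$.

Pair each tag with a tag of the same owner and the complementary label. Give the pair weight $t_l-\phi(\alpha)$ in both directions. Give $\alpha$ the diagonal weight $1-t-t_l+\phi(\alpha)\ge0$. Each tag of $u$ now sends total weight $Z(u,v)$ to the tags of $v$, and changes each bit with weight exactly $t_l$.

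These two properties give $\hat AY=Y\hat B$ in tag rows. In core rows and hub columns, the equation holds because each core node changes sides with weight $t_{l+1}$. Symmetry of $Y$ gives the transposed equations. On core nodes, $Z$ commutes with $A_0\oplus B_0$. Between terminals and hubs of layer $L+1$, both products have all entries $\frac12$.

Extend $Y$ to the leaves as in Appendix D, except that leaves of layer-1 hubs are mapped to themselves. Only these leaves create a residual. Each contributes $2t_1$ in its row and $2t_1$ in its column. Hence $d_1\le4nt_1=2n\,4^{-L}$.

### C. The Refuted Case

Fix $P\in\mathcal W^n$, and let $Y,\nu$ be as in Lemma D.1. Write $\approx$ and $\lesssim$ for relations that hold up to an additive $n^{O(1)}\nu$, with an absolute exponent. By that lemma, all row and column sums of $Y$ are $\approx1$. Moreover,

$$Y(\Gamma_A(u),v)\approx Y(u,\Gamma_B(v))\qquad\text{for all }u,v,\tag{7}$$

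where $\Gamma_A,\Gamma_B$ denote neighborhoods in the unpadded graphs. Now define

$$t_l=\max_{j,c}Y(h^l_{j,c},h^l_{j,1-c}).$$

Since layer 1 consists of singleton classes, $t_1=0$.

**Tags.** Let $\alpha$ be a tag of stage $l$ with label $c_1c_2$. Apply (7) to $(\alpha,h^l_{j,1-c_j})$. It shows that $\alpha$ sends weight $\lesssim t_l$ to tags with a different $j$-th bit. Hence $\alpha$ sends weight $\lesssim2t_l$ to tags of the opposite parity.

The same argument applies to a terminal. All its weight goes to the opposite parity, so

$$1\lesssim2t_{L+1}.\tag{8}$$

**Core nodes.** Let $X$ be the left-by-right block of $Y$ in stage $l$. For a left node $u$, applying (7) to $(u,h^{l+1}_{j,1})$ gives

$$\sum_vX(u,v)\approx Y(h^{l+1}_{j,0},h^{l+1}_{j,1}),\qquad j=1,2.$$

The two off-diagonal entries of a hub block are $\approx$ equal, because its row and column sums are $\approx1$. Thus every row of $X$ sums to $\approx t_{l+1}$.

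Applying (7) to left–right pairs gives $\|A_0X-XB_0\|_1\approx0$. Since $X$ has $|\mu_{f_0}|\approx Nt_{l+1}$, inequality (3) yields

$$\gamma Nt_{l+1}\lesssim X(M,\overline{M'}).\tag{9}$$

**The gain of a stage.** Let $u\in M$ be a left node and $v$ a right node. Apply (7) to the pairs (tag of $u$, $v$) and ($u$, tag of $v$). Each tag of $u$ sends $\approx X(u,v)$ to the tags of $v$. Likewise, each tag of $v$ receives $\approx X(u,v)$ from the tags of $u$.

The node $u$ has eight odd tags, while $v$ has $2\omega_v$. Up to the allowed error, at least $(8-2\omega_v)X(u,v)$ must therefore pass from odd tags of $u$ to even tags of $v$. The coefficient is $4$ for $v\in M'$ and $6$ otherwise. Summing over $v$ and using the bound for tags,

$$4t_{l+1}+2X(u,\overline{M'})\lesssim16t_l.\tag{10}$$

The set $M$ is nonempty. Otherwise the system would be satisfiable, and Lemma IV.4(a) would contradict (3). Average (10) over $u\in M$, and use (9) and $|M|\le Ns$. We obtain

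$$t_{l+1}\lesssim\kappa\,t_l,\qquad\kappa=\frac4{1+\gamma/(2s)}>2.$$

The error term is uniform in $l$. Starting from $t_1=0$, it follows that $t_{L+1}\le\kappa^Ln^{O(1)}\nu$. By (8),

$$\|AP-PB\|_1\ge\nu\ge n^{-C}\kappa^{-L}$$

for an absolute constant $C$. Since $P$ was arbitrary, the lemma follows. □
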